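# Occam's Razor under Trimming: A Sharp Threshold for the Trimmed Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process regression can be made robust by maximizing the marginal likelihood jointly over the hyper-parameters and over subsets that omit a fraction ν of the data. The fraction ν is usually treated as a harmless upper bound on the share of outliers. We show that it also decides whether the method learns the regression function. For Gaussian noise there is a sharp threshold ν\* ≈ 0.1615. Below it, the method satisfies an oracle inequality for general kernel families under a resolution condition, and adapts to unknown smoothness at minimax rates. Above it, the marginal likelihood rewards spurious structure. The oracle inequality then fails for the squared exponential kernel, and with a free length-scale the estimator is inconsistent even on clean data. We determine the threshold for general noise densities, without moment assumptions, and for each Matérn-type spectrum. For Gaussian noise, doubling the log-determinant restores the oracle inequality for all ν ≤ 1/2. For bounded signals and median-zero noise, the guarantee can be attained in polynomial time.

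## 1 INTRODUCTION

A main attraction of Gaussian process (GP) regression is that the marginal likelihood selects the complexity of the model automatically. Its log-determinant acts as an Occam's razor, charging a flexible kernel more than the kernel can gain by fitting noise.

Andrade and Takeda [2023] proposed to let the same criterion select the data. Their ν-trimmed marginal likelihood is maximized over the hyper-parameters and over all subsets containing a fraction 1 − ν of the observations. They proved that diverging outliers are eventually rejected. This leaves open whether the razor still works once the model may choose its own data.

Here we answer this question. Let $p$ be the noise density, let $[-q,q]$ have probability $1-\nu$, and define

$$c := 1-\frac{2q\,p(q)}{1-\nu}.$$

After optimization over the subset, a prior direction with signal-to-noise ratio $x$ carries the net charge

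$$\log(1+x)-\frac{x}{1+cx}=\Big(c-\frac12\Big)x^2+O(x^3). \tag{1}$$

This is positive for all $x>0$ exactly when $c\ge 1/2$. We prove that the method selects kernels as well as an oracle when $c>1/2$, and that it can fail when $c<1/2$ (Section 3). For Gaussian noise, $c=1/2$ corresponds to $\nu\approx0.1615$.

The difficulty is that the first-order terms in (1) cancel. A non-convex optimization over exponentially many subsets must therefore be controlled to second order, uniformly over kernels.

We also show that exact subset optimization is unnecessary (Section 4), work out two standard priors (Section 5), and discuss the choice of ν (Section 6). All proofs are in the supplementary material.

## 2 RELATED WORK

Trimmed least squares goes back to Rousseeuw [1984]. The constant $(1-\nu)c$ is the classical curvature in its parametric asymptotics [Rousseeuw and Leroy, 2005].

**Robust GP Regression** Besides trimming [Li et al., 2021, Andrade and Takeda, 2023], existing methods reweight observations [Altamirano et al., 2024] or learn individual noise variances [Ament et al., 2024]. Their guarantees concern outlier rejection, bounded influence or optimization, rather than the accuracy of the fit with learned hyper-parameters. Ament et al. remark that the trimmed marginal likelihood can be worse than a standard GP on clean data. Convergence rates are known for kernel methods with Huber or Cauchy loss [Chinot, 2020, Wen et al., 2025], but not with tuning by a trimmed likelihood.

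**Empirical Bayes** Without trimming, adaptation by marginal likelihood was established by Szabó et al. [2013], Sniekers and van der Vaart [2015] and Rousseau and Szabó [2017]. In these works the data set is fixed before the likelihood is maximized.

**Minimal Penalties** Birgé and Massart [2007] and Arlot and Bach [2009] showed that model selection breaks down abruptly below a minimal penalty. Robust information criteria correct the penalty by a ratio of score variance to curvature [Ronchetti, 1985]. Equation (1) is in the spirit of both ideas. To our knowledge, neither a threshold nor a convergence rate was known for the joint selection of subset and kernel.

## 3 MAIN RESULTS

The design points are fixed, and $f_0\in\mathbb R^n$ contains the values of the regression function. We observe a vector $y$ that agrees with $f_0+\xi$ except in at most $k$ entries. The positions and values of these entries may be chosen by an adversary who sees $\xi$.

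Fix $\nu\in(0,1)$ and put $\mu:=1-\nu$, $m:=\lceil\mu n\rceil$ and $\rho(t):=\min(t^2,q^2)$.

**Assumption 1.** *The $\xi_i$ are i.i.d. with a Lipschitz density $p$ that is even and positive on a neighborhood of $[-q,q]$. Moreover $c>0$, and $\Lambda(t):=\mathbb E[\rho(\xi_1-t)-\rho(\xi_1)]>0$ for $t\neq0$.*

This assumption is in force throughout. It holds for every even, strictly unimodal Lipschitz density. It also allows a constant fraction of remote, asymmetric outliers (Section 6).

Write the prior covariance matrix as $\sigma^2A$, where $\sigma^2$ is the noise variance of the model. For a fixed weight $\omega\ge1$ and $|S|=m$, define

$$Q(S,A):=y_S^T(I+A_S)^{-1}y_S,\qquad J(S,A):=m\log Q(S,A)+\omega\log\det(I+A_S).$$

For $\omega=1$, $J$ is minus twice the log marginal likelihood of $y_S$, optimized over $\sigma^2$, up to a constant. Minimizing it is the method of Andrade and Takeda [2023].

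Let $\mathcal A$ be a family of positive semi-definite matrices, and let $(\hat S,\hat A)$ minimize $J$ up to an additive error of 1. Let $\hat f$ be the resulting posterior mean at all $n$ points. Our loss is $R(\hat f-f_0)$, where

$$R(t):=\sum_i\min(t_i^2,1).$$

If $f_0$ has a known bound, this controls the squared error of $\hat f$ clipped to that bound.

For a matrix $A$, let $H:=A(I+A)^{-1}$ and

$$h:=\max\Big(\tfrac1n,\max_iH_{ii}\Big),\qquad v:=\max\Big(\tfrac1n,\max_i\sqrt{(H^2)_{ii}}\Big),\qquad V:=\operatorname{tr}H^2 .$$

Note that $h\le v$ and $V\le nh$. The bias, the complexity and the *net Occam penalty* of $A$ are

$$b(A):=f_0^T(I+A)^{-1}f_0,\qquad D(A):=\log\det(I+A),\qquad \Gamma(A):=\operatorname{tr}\varphi(\mu A),$$

where $\varphi(x):=\omega\log(1+x)-x/(1+cx)$.

### 3.1 ORACLE INEQUALITY

Some restriction on $\mathcal A$ is needed. For $\omega=1$, the matrix $tI$ has the same criterion as $0$, but its posterior mean reproduces a fixed share of the noise.

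**Definition 1.** *The family $\mathcal A$ is resolved at level $L\ge\log n$ if it contains a $1/n$-net, in operator norm, with at most $e^L$ elements, and every $A\in\mathcal A$ satisfies*

$$\|A\|\le e^L,\qquad v\le L^{-14},\qquad nhv\le L^{-14}(V+1).$$

In our examples $L\asymp\log n$, and the condition asks that correlations extend over polylogarithmically many design points.

**Theorem 1.** *Let $\mathcal A$ be resolved at level $L$. Suppose that, for some $a>0$,*

$$\Gamma(A)\ge aV-L/a\quad\text{for all }A\in\mathcal A. \tag{2}$$

*Then for $n\ge n_0$ and every $f_0$, with probability at least $1-1/n$,*

$$R(\hat f-f_0)\le C\Big[\inf_{A\in\mathcal A}\big(b(A)+D(A)\big)+L+k\Big]. \tag{3}$$

*The constants $C$ and $n_0$ depend only on $p,\nu,\omega,a$.*

### 3.2 SPURIOUS STRUCTURE

The converse needs only one bad kernel, and places no restriction on the rest of the family.

**Theorem 2.** *Let $k=0$. For every $a>0$ there is $\delta>0$ with the following property. Suppose that matrices $A=A_n$ satisfy*

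$$n^{-1/4}\le h\le\delta,\qquad \Gamma(A)\le-anh,$$

*and that $\mathcal A$ contains some $A'\succeq A$ with $\operatorname{tr}(A'-A)\le\delta nh$ and $b(A')\le\delta nh^2$. Then, with probability tending to one,*

$$R(\hat f-f_0)\ge\delta nh^2 .$$

### 3.3 THE PHASE BOUNDARY

Define

$$\omega^*(c):=\sup_{x>0}\frac{x}{(1+cx)\log(1+x)} .$$

**Theorem 3.** *We have $\omega^*(c)=1$ for $c\ge1/2$, and $\omega^*(c)>1$ for $c<1/2$.*

*(a) If $\omega=1$ and $c>1/2$, or if $\omega>\omega^*(c)$, then (3) holds for every resolved family.*

*(b) If $\omega<\omega^*(c)$, there is a family resolved at level $\log n$ on which (3) fails. For $f_0=0$ and $k=0$, the right side is $O(\log n)$, while the left side is at least $n/\mathrm{polylog}(n)$ with probability tending to one.*

## 4 OPTIMIZATION

The proof of Theorem 1 applies to every pair $(S,A)$ with a small enough value of $J$. Such a pair can be found by convex optimization. Given a finite $\mathcal A_0\subseteq\mathcal A$ and a bound $M_0\ge\|f_0\|_\infty$, proceed as follows. Here $\|f\|_A^2:=f^TA^+f$ on the range of $A$, and $\infty$ elsewhere.

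1. For each $A\in\mathcal A_0$, minimize $\sum_i|y_i-f_i|+\|f\|_A^2$ over $\|f\|_\infty\le M_0$, to additive accuracy 1.
2. Let $S_A$ index the $m$ smallest absolute residuals.
3. Return the pair $(S_A,A)$ with the smallest $J$.

**Proposition 1.** *Assume the conditions of Theorem 1, and that $\xi_1$ has median zero. Then the returned pair satisfies (3), with the infimum over $\mathcal A_0$, with $C$ also depending on $M_0$, and with $b(A)$ replaced by*

$$b_{M_0}(A):=\min_{\|f\|_\infty\le M_0}\|f-f_0\|^2+\|f\|_A^2 .$$

*The same holds after any further steps that decrease $J$ within $\mathcal A$.*

Without the constraint, this minimum equals $b(A)$. The last sentence gives a statistical guarantee for any descent method started from the returned pair.

## 5 EXAMPLES

In this section $\omega=1$. All bounds hold with probability tending to one, and the lower bounds take $k=0$.

**Squared Exponential Kernel** Take the regular grid with $n$ points in $[0,1]^d$. Let $K_l$ have entries $\exp(-\|x_i-x_j\|^2/2l^2)$, and let

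$$\mathcal A_{\rm SE}:=\{\eta K_l:\ 0\le\eta\le n,\ l\le 1,\ nl^d\ge(\log n)^{6d+29}\}.$$

**Corollary 1.**

*(a) If $c>1/2$, then (3) holds on $\mathcal A_{\rm SE}$ with $L\asymp\log n$. For $f_0=0$ the loss is $O(\log n+k)$. For $f_0\in C^\beta[0,1]^d$, with any $\beta>0$,*

$$R(\hat f-f_0)/n\lesssim n^{-2\beta/(2\beta+d)}(\log n)^{2d+1}+k/n .$$

*(b) If $c<1/2$ and $f_0=0$, then $R(\hat f)\ge n/\mathrm{polylog}(n)$ on the same family.*

*(c) If $c<1/2$ and all $\eta,l>0$ are allowed, there is $\delta>0$ such that $R(\hat f-f_0)\ge\delta n$ whenever $\|f_0\|^2\le\delta n$. If sums of two such kernels are allowed, this holds for every continuous $f_0$.*

**Matérn-type Spectra** Let $e_1,\dots,e_n$ be an orthonormal basis with $n\|e_j\|_\infty^2\le C$, such as the cosine basis. For $\gamma>1$, let

$$A_N:=\sum_j(N/j)^\gamma e_je_j^T.$$

Selecting $N$ is equivalent to selecting the signal variance. A Matérn kernel of smoothness $\alpha$ has the spectral decay $\gamma=1+2\alpha/d$.

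**Corollary 2.** *Let $f_0=\sqrt n\sum_j\theta_je_j$ with $\sum_jj^{2\beta}\theta_j^2\le C$ and $0<\beta\le\gamma/2$. Let $N$ range over $[1,n/(\log n)^{29}]$, and put $c_\gamma:=\gamma^{-\gamma/(\gamma-1)}$.*

*(a) If $c>c_\gamma$, then $R(\hat f-f_0)/n\lesssim n^{-2\beta/(2\beta+1)}+k/n$.*

*(b) If $c<c_\gamma$, then $R(\hat f-f_0)\ge n/\mathrm{polylog}(n)$. If $N$ is unrestricted, then $R(\hat f-f_0)\gtrsim n$.*

The first term in (a) is the minimax rate, with no logarithmic factor. Part (b) applies to every signal in the Sobolev ball.

## 6 CHOICE OF ν

For Gaussian noise, $c$ is the variance of a standard normal variable truncated to its central part of mass $1-\nu$. It decreases with ν. Table 1 lists the numerical solutions of $c=1/2$ and $c=c_\gamma$.

*Table 1: Critical trimming ratios for ω = 1.*

| Noise | Kernel family | Critical ν |
|---|---|---|
| Gaussian | general, or squared exponential | 0.1615 |
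| Laplace | general, or squared exponential | 0.285 |
| Cauchy | general, or squared exponential | 0.397 |
| Gaussian | γ = 2 | 0.359 |
| Gaussian | γ = 4 | 0.477 |

**Remote Outliers** Let $p=(1-\varepsilon)N(0,1)+\varepsilon p_1$ with $\varepsilon<\min(\nu,2\mu/3)$. Let $p_1$ be any Lipschitz density that vanishes on a sufficiently long interval $[-z_0,z_0]$. Then Assumption 1 holds, and $c$ takes the Gaussian value at the ratio $(\nu-\varepsilon)/(1-\varepsilon)$. So $c>1/2$ exactly when

$$\nu<\varepsilon+(1-\varepsilon)\nu^*,\qquad \nu^*\approx 0.1615 .$$

An upper bound on the outlier ratio is therefore safe only if it is fairly tight. This gives a second reason, beyond efficiency, for refining the initial value $\nu=1/2$, as Andrade and Takeda do.

**A Repair** In both Gaussian models, $\nu\le1/2$ implies $c\ge0.14$ and hence $\omega^*(c)<2$. With the log-determinant doubled, (3) holds for every resolved family at every such ν.

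## 7 CONCLUSIONS

Selecting the data changes the Occam penalty of the marginal likelihood to Γ. The sign of Γ separates adaptive estimation from the fitting of noise, and a constant reweighting removes the failure.

Our results are asymptotic and concern the loss at the design points. We have not optimized the logarithmic factors or the term $k$. The failure results concern global optimizers, and for a single squared exponential kernel they need weak signals and shrinking length-scales. We leave open the behavior exactly at the thresholds, and the behavior of unresolved families below them.

## References

M. Altamirano, F.-X. Briol, and J. Knoblauch. Robust and conjugate Gaussian process regression. *ICML*, 2024.

S. Ament, E. Santorella, D. Eriksson, B. Letham, M. Balandat, and E. Bakshy. Robust Gaussian processes via relevance pursuit. *NeurIPS*, 2024.

D. Andrade and A. Takeda. Robust Gaussian process regression with the trimmed marginal likelihood. *UAI*, 2023.

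S. Arlot and F. Bach. Data-driven calibration of linear estimators with minimal penalties. *NeurIPS*, 2009.

L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 2007.

G. Chinot. ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels. *Electronic Journal of Statistics*, 2020.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Z.-Z. Li, L. Li, and Z. Shao. Robust Gaussian process regression based on iterative trimming. *Astronomy and Computing*, 2021.

E. Ronchetti. Robust model selection in regression. *Statistics & Probability Letters*, 1985.

J. Rousseau and B. Szabó. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Annals of Statistics*, 2017.

P. J. Rousseeuw. Least median of squares regression. *JASA*, 1984.

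P. J. Rousseeuw and A. M. Leroy. *Robust Regression and Outlier Detection*. Wiley, 2005.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 2008.

S. Sniekers and A. van der Vaart. Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electronic Journal of Statistics*, 2015.

B. Szabó, A. van der Vaart, and H. van Zanten. Empirical Bayes scaling of Gaussian priors in the white noise model. *Electronic Journal of Statistics*, 2013.

A. van der Vaart and H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Annals of Statistics*, 2009.

H. Wen, A. Betken, and W. Koolen. On the robustness of kernel ridge regression using the Cauchy loss function. arXiv:2503.20120, 2025.

# Supplementary Material

## A PRELIMINARIES

Throughout, $n$ is large. "With high probability" (w.h.p.) means with probability at least $1-e^{-KL}$ for any fixed $K$, with constants allowed to depend on $K$.

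We use the standard Hoeffding, Bernstein (scalar and matrix), bounded differences, Hanson–Wright, Efron–Stein and contraction inequalities. We also use the dual Sudakov inequality [Ledoux and Talagrand, 1991, Section 3.3] in the following form. For every $t>0$, the ellipsoid

$$H^{1/2}B_2^n=\{x:\|x\|^2+\|x\|_A^2\le1\}$$

is covered by at most $\exp(Ch\log(2n)/t^2)$ sup-norm balls of radius $t$. Chaining in the sup-norm is a familiar device; see, e.g., Rudelson and Vershynin [2008].

Recall that $Q(S,A)=\min_f\|y_S-f_S\|^2+\|f\|_A^2$, and that the minimizer is the posterior mean. Define

$$\psi(t):=t\,1(|t|\le q),\qquad s^2:=\mathbb E\psi(\xi_1)^2/\mu,\qquad \kappa:=c\mu,$$

$$M:=A(I+\kappa A)^{-1},\qquad P:=A(I+\mu A)^{-1},\qquad Q_0:=\sum_i\rho(\xi_i)-(n-m)q^2 .$$

The matrices $M$ and $P$ commute with $H$ and are at most $H/\kappa$. We have

$$s^2\Gamma(A)=\omega s^2\log\det(I+\mu A)-\mu s^2\operatorname{tr}M, \tag{4}$$

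and w.h.p. $|Q_0-ms^2|\lesssim\sqrt{nL}$.

Differentiation gives $\Lambda'(t)=-2\mathbb E\psi(\xi_1-t)$ and

$$\Lambda''(t)=2\big[\mathbb P(|\xi_1-t|\le q)-q\,p(t+q)-q\,p(t-q)\big].$$

So $\Lambda''$ is bounded and Lipschitz, $\Lambda'(0)=0$ and $\Lambda''(0)=2\kappa$. Since Λ has a positive limit at infinity,

$$\Lambda(t)\asymp\min(t^2,1),\qquad|\Lambda'(t)|\lesssim\min(|t|,1).$$

Let $\vartheta_i:=\big||\xi_i|-q\big|$ be the distance to the trimming boundary, and let $F_i(t):=\min(t,1)+1(\vartheta_i\le t)$. Then

$$|\psi(\xi_i-t)-\psi(\xi_i)|\lesssim F_i(|t|),\qquad \mathbb EF_i(t)\lesssim\min(t,1). \tag{5}$$

## B A LOWER BOUND FOR ALL SUBSETS

In this section $A$ is fixed, with $\|A\|\le e^{2L}$ and $v\le2L^{-14}$. For $1\le r\le n^2$, let

$$\mathcal U_r:=\{u:R(u)+\|f_0+u\|_A^2\le r^2\},\qquad G:=r^2hL^3 .$$

**Lemma 1.** *There are nested partitions $\mathcal P_0,\mathcal P_1,\dots$ of $\mathcal U_r$ such that the cells of $\mathcal P_j$ have sup-norm diameter at most $2^{-j}$, and $\log|\mathcal P_j|\lesssim4^jG/L$.*

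*Proof.* A difference $x$ of two elements satisfies $R(x)\le4r^2$ and $\|x\|_A\le2r$. In particular $\|x\|_\infty\le2re^L$. If $\|x\|_\infty\le t$, then $\|x\|^2+\|x\|_A^2\le8r^2\max(t^2,1)$. By dual Sudakov, a cell of diameter at most $t$ therefore splits into at most $\exp(Cr^2hL\max(1,t^{-2}))$ cells of diameter at most $t/2$. After $O(L)$ halvings we obtain $\mathcal P_0$, and further halvings give the $\mathcal P_j$. ∎

Fix a representative in each cell, using the same one for all partitions that have a single cell. Let $u^j$ represent the cell of $u$ in $\mathcal P_j$.

**Lemma 2.** *Let $\tau\in[1/n,1]$, and let $Z_i$ be independent, centered, random Lipschitz functions. Suppose that for each $u\in\mathcal U_r$ there are independent variables $E_i(u)\in[0,C]$ with $\sum_i\mathbb EE_i(u)\le W$ and*

$$|Z_i'(t)|\le E_i(u)\quad\text{for a.e. }|t|\le|u_i|+2\tau .$$

*Then w.h.p., for all $u\in\mathcal U_r$ and all $x$ with $\|x-u\|_\infty\le\tau$,*

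$$\Big|\sum_i\big(Z_i(x_i)-Z_i(u_i^0)\big)\Big|\lesssim L\sqrt{WG}+G/\tau+\tau(W+L).$$

*Proof.* Choose $j_*\lesssim L$ with $\tau/2<2^{-j_*}\le\tau$. The increment from $u^{j-1}$ to $u^j$ is a sum of independent centered terms of size $O(2^{-j})$, with total variance $O(4^{-j}W)$. It vanishes if $|\mathcal P_j|=1$. Otherwise $\log|\mathcal P_j|+L\lesssim4^jG$, so Bernstein's inequality and a union bound give $O(\sqrt{WG}+2^jG)$. Sum over $j\le j_*$.

The last increment, from $u^{j_*}$ to $x$, is at most $2\tau\sum_iE_i(u^{j_*})$. By Bernstein's inequality again, this is $O(\tau(W+G/\tau^2+L))$. ∎

**Lemma 3.** *Let $\omega\ge0$ and $\delta>0$, and put $\mathcal E:=nhvL^{13}+L$. There are $a',C>0$ such that w.h.p., for all $|S|=m$ and all $f$ with $\|f\|_A\le n$,*

$$\|y_S-f_S\|^2+\|f\|_A^2+\omega s^2\log\det(I+A_S)\ \ge\ Q_0+s^2\Gamma(A)+a'R(f-f_0)-\delta V-C(\mathcal E+k).$$

*Proof.* Put $\tau:=vL^4$ and $\zeta:=vL^7$.

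**Step 1: an approximate fit that is independent of the boundary points.** Let $B_i:=1(\vartheta_i\le\zeta)$ and $p_B:=\mathbb EB_i\lesssim\zeta$. Generate $\xi_i$ as follows. Draw $B_i$, and independently draw $\tilde\xi_i$ from the law of $\xi_i$ given $B_i=0$. If $B_i=0$, set $\xi_i=\tilde\xi_i$. Otherwise draw $\xi_i$ afresh from its law given $B_i=1$. Define

$$z_i:=(1-p_B)\psi(\tilde\xi_i),\qquad g:=Mz,\qquad \alpha:=z-\kappa g=(I+\kappa A)^{-1}z .$$

Then $g=A\alpha$. The $z_i$ are independent, centered and bounded, with variance at most $\mu s^2$. By Hoeffding and Hanson–Wright, w.h.p.

$$\|g\|_\infty\le\frac\tau2,\qquad\|g\|^2\lesssim V+L,\qquad\|g\|_A^2\le z^TMz\le\mu s^2\operatorname{tr}M+C(\sqrt{VL}+L). \tag{6}$$

**Step 2: expansion around $g$.** Write $t:=f-f_0$, $u:=t-g$ and $w:=f_0+u=f-g$. Let $r\ge1$ be the smallest power of two with $u\in\mathcal U_r$. Since $r\lesssim n$, a union bound allows us to treat $r$ as fixed. Define the centered functions

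$$X_i(x):=\rho(\xi_i-x)-\rho(\xi_i)+2z_ix-\Lambda(x),$$

and let $\Phi:=\sum_i[\rho(\xi_i-t_i)-\rho(\xi_i)]+\|f\|_A^2$. We have $\|f\|_A^2=\|w\|_A^2+2\alpha^Tw+\alpha^Tg$, and by Taylor's theorem

$$\Lambda(t_i)\ge\Lambda(u_i)+\Lambda'(u_i)g_i+\kappa g_i^2-Cg_i^2\big(\min(|u_i|,1)+|g_i|\big).$$

Since $-2z^Tg+\kappa\|g\|^2+\alpha^Tg=-z^TMz$, it follows that

$$\Phi\ge-z^TMz+\sum_i\Lambda(u_i)+\|w\|_A^2+\sum_iX_i(t_i)+\Pi(u)-C\tau(\|g\|^2+r^2), \tag{7}$$

where

$$\Pi(u):=-2z^Tu+2\alpha^Tw+\sum_i\Lambda'(u_i)g_i=2\alpha^Tf_0+\sum_i\big(\Lambda'(u_i)-2\kappa u_i\big)g_i .$$

The second form, together with $|\Lambda''(x)-2\kappa|\lesssim\min(|x|,1)$ and $\|u-u^0\|_\infty\le1$, gives $|\Pi(u)-\Pi(u^0)|\lesssim\tau r^2$.

**Step 3: the stochastic terms.** Let $\bar x$ denote $x$ clipped to $[-\zeta,\zeta]$. The point $\tilde\xi_i$ is more than ζ from the boundary, so

$$\rho(\tilde\xi_i-\bar x)-\rho(\tilde\xi_i)=-2\psi(\tilde\xi_i)\bar x+1(|\tilde\xi_i|\le q)\bar x^2 .$$

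As $X_i$ is centered, this implies $\mathbb E[X_i(\bar x)\mid\tilde\xi]=Y_i\bar x^2$, where $Y_i$ is the centered version of $(1-p_B)1(|\tilde\xi_i|\le q)$. Decompose

$$X_i(x)=\underbrace{X_i(x)-X_i(\bar x)}_{X_i^{\rm out}(x)}+\underbrace{X_i(\bar x)-Y_i\bar x^2}_{X_i^{\rm in}(x)}+Y_i\bar x^2 .$$

By (5) and $|z_i-\psi(\xi_i)|\lesssim F_i(\zeta)$, we have $|X_i'(x)|\lesssim F_i(\max(|x|,\zeta))$. We apply Lemma 2 to each part.

*(i) Outer part.* Take $Z_i=X_i^{\rm out}$, $x=t$ and $E_i(u)=CF_i(|u_i|+2\tau)1(|u_i|>\zeta/2)$. Then $W\lesssim r^2/\zeta$. Using $h\le v$, the bound of Lemma 2 is $O(r^2/L+L)$. At a representative $u^0$,

$$\sum_iX_i^{\rm out}(u_i^0)+\Pi(u^0)=\sum_i\big[X_i^{\rm out}(u_i^0)-2z_iu_i^0\big]+z^T\big[2(I+\kappa A)^{-1}(f_0+u^0)+M\Lambda'(u^0)\big].$$

The summands on the right are independent, centered and $O(\min(|u_i^0|,1))$. The vector multiplying $z$ is deterministic and has norm $O(r)$, because $\|(I+\kappa A)^{-1}x\|^2\le\|x\|_A^2/4\kappa$. By Hoeffding's inequality the display is $O(r\sqrt{G+L})$, uniformly over $\mathcal P_0$.

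*(ii) Inner part.* Condition on $\tilde\xi$, which fixes $g$. The functions $Z_i(x)=X_i^{\rm in}(g_i+x)$ are then independent and centered. We can take $E_i=C(\zeta+B_i)$, so that $W\lesssim n\zeta$. Lemma 2, with $x=u$ and with $hL^4$ in place of τ, gives the bound

$$O(r^2/L+n\zeta hL^6+L)=O(r^2/L+\mathcal E).$$

Moreover $|Z_i(u_i^0)|\lesssim|g_i|+\min(|u_i^0|,1)$. So the sums at the representatives are $O((r+\|g\|)\sqrt{G+L})$.

*(iii) Quadratic part.* By (6), $t\in\mathcal U_{r'}$ with $r'^2=C(r^2+nh+L)$. Apply Lemma 2 on this set with $Z_i(x)=Y_i\bar x^2/\zeta$, $W=2n$, and $h$ in place of τ. The bound is $O(L^3r'^2)$. Since $|Z_i(x)|\le\min(|x|,1)$, the sums at the representatives are $O(r'^2)$. Hence

$$\Big|\sum_iY_i\bar t_i^2\Big|\lesssim\zeta L^3r'^2\lesssim r^2/L+\mathcal E .$$

Altogether, w.h.p. and uniformly in $f$,

$$\Big|\sum_iX_i(t_i)+\Pi(u)\Big|\lesssim r^2/L+\mathcal E+(r+\|g\|)\sqrt{G+L}. \tag{8}$$

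**Step 4: the determinant.** Let $S_0:=\{i:|\xi_i|\le q\}$ and $\Xi:=P^{1/2}(\operatorname{diag}(1_{S_0})-\mu I)P^{1/2}$. Then

$$\det(I+A_{S_0})=\det(I+\mu A)\det(I+\Xi).$$

The matrix Ξ is a sum of independent centered rank-one matrices of norm $O(h)$, with matrix variance $O(h)$. Matrix Bernstein gives $\|\Xi\|\le1/2$ w.h.p. Bounded differences give $|\operatorname{tr}\Xi|+\|\Xi\|_F\lesssim h\sqrt{nL}$. Therefore

$$\log\det(I+\Xi)\ge\operatorname{tr}\Xi-\|\Xi\|_F^2\ge-C\mathcal E .$$

Let $H^0:=A_{S_0}(I+A_{S_0})^{-1}$. Its diagonal entries are $(P^{1/2}(I+\Xi)^{-1}P^{1/2})_{ii}\lesssim h$. Its eigenvalues are at most $1-(1+e^{2L})^{-1}$, a range on which $-\log(1-x)\lesssim Lx$. For $T:=S_0\setminus S$, Jacobi's identity for complementary minors gives

$$\log\det(I+A_{S_0\setminus T})-\log\det(I+A_{S_0})=\log\det(I-H^0_{T})\ge-ChL|T|.$$

The log-determinant increases with the index set. So, with $\beta_0:=ChL$,

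$$\omega s^2\log\det(I+A_S)\ge\omega s^2\log\det(I+\mu A)-\beta_0|T|-C\mathcal E. \tag{9}$$

**Step 5: the cost of removing points.** Since $\rho(x)\le \min(x^2,q^2)$,

$$\|y_S-f_S\|^2+\|f\|_A^2\ge Q_0+\Phi+\sum_{i\notin S}\big[q^2-\rho(\xi_i-t_i)\big]-kq^2 . \tag{10}$$

The brackets are non-negative. If $i\in T$ and its bracket is less than $\beta_0$, then $\vartheta_i\le|t_i|+\beta_0/q\le|u_i|+\tau$. With $j_*$ as in Lemma 2, Bernstein's inequality bounds the number of such indices by

$$\#\{i:\vartheta_i\le|u_i^{j_*}|+2\tau\}\lesssim r\sqrt n+n\tau+G/\tau^2+L .$$

Multiplied by $\beta_0$, this is $O(r^2/L+\mathcal E)$. The sum in (10) thus pays for $\beta_0|T|$ up to this error.

Now combine (4) and (6)–(10). We have $\sum_i\Lambda(u_i)+\|w\|_A^2\gtrsim r^2-1$ and $G\le r^2/L$. Young's inequality bounds the left side of the lemma from below by

$$Q_0+s^2\Gamma(A)+a''r^2-\tfrac\delta2V-C(\mathcal E+k)$$

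for some $a''>0$. Finally $R(t)\le2r^2+C(V+L)$, so the claim follows for small enough $a'$. ∎

## C PROOFS OF THEOREM 1 AND PROPOSITION 1

**Lemma 4.** *Under the conditions of Theorem 1, w.h.p. the posterior mean $f$ of every pair $(S,A)$ with $A\in\mathcal A$ satisfies*

$$R(f-f_0)\lesssim\Delta:=\big(J(S,A)-m\log Q_0\big)_++L+k .$$

*Proof.* For each net point $A^\circ$ put $A':=A^\circ+I/n$. This changes $V$ and Γ by $O(1)$, and at most doubles $h$ and $v$. Apply Lemma 3 to all these $A'$, with $\delta=as^2/2$, both for the weight ω and for the weight 0.

Given $A$, choose $A^\circ$ within $1/n$ of it. Then $A\preceq A'\preceq A+2I/n$. Hence $\|f\|_{A'}\le\|f\|_A$, and the log-determinants on $S$ differ by at most 2. Below, $h,v,V,\mathcal E$ refer to $A'$.

Since $R\le n$, we may assume that $\Delta/n$ is below a small constant. Let $x:=Q(S,A)-Q_0$. From $J\ge m\log Q$ we get $x\lesssim\Delta$, and so $\|f\|_{A'}\le n$. Lemma 3 with weight 0 gives $x\ge-C(nh+L+k)$. Thus $|x|\le Q_0/2$, and

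$$m\log(1+x/Q_0)\ge x/s^2-C(x^2/n+L)\ge x/s^2-C(nh^2+\Delta).$$

Consequently $x+\omega s^2\log\det(I+A_S)\lesssim nh^2+\Delta$. Lemma 3 with weight ω and condition (2) now give

$$a'R(f-f_0)+\tfrac12as^2V\lesssim\mathcal E+\Delta\lesssim(V+1)/L+\Delta .$$

For large $n$ the term $V/L$ is absorbed on the left. ∎

**Lemma 5.** *Fix $A$, and let $k/n$ be below a small constant. Let $S_f$ index the $m$ smallest $|y_i-f_i|$. Then w.h.p., for all $f$,*

$$J(S_f,A)\le m\log Q_0+C\big(\|f-f_0\|^2+\|f\|_A^2+D(A)+L+k\big).$$

*Proof.* Let $S^*$ index the $m$ smallest $|\xi_i|$. W.h.p. $|S^*\triangle S_0|\lesssim\sqrt{nL}$, and $\vartheta_i\lesssim\sqrt{L/n}$ on this set. Hence

$$\|\xi_{S^*}\|^2-Q_0=\sum_{i\in S^*\triangle S_0}|\xi_i^2-q^2|\lesssim L .$$

Given all $|\xi_i|$, the entries $\chi_i:=\xi_i1(i\in S^*)$ are independent, symmetric and bounded. Let $f^\circ$ attain $b(A)=\min_f\|f-f_0\|^2+\|f\|_A^2$. W.h.p.

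$$|\chi^T(f^\circ-f_0)|\lesssim\sqrt{b(A)L},\qquad\|H^{1/2}\chi\|^2\lesssim\operatorname{tr}H+L\le D(A)+L .$$

Applying Cauchy–Schwarz to $\chi^T(f-f^\circ)$, we obtain for all $f$

$$|\chi^T(f-f_0)|\lesssim\|f-f_0\|^2+\|f\|_A^2+D(A)+L .$$

Replace the corrupted members of $S^*$ by the next smallest uncorrupted indices. W.h.p. their $|\xi_i|$ are bounded, so this adds $O(k+\|f-f_0\|^2)$ to the residual sum of squares of $f$. The set $S_f$ does at least as well. Conclude with $\log(1+x)\le x$ and $\log\det(I+A_S)\le D(A)$. ∎

*Proof of Theorem 1.* The claim is trivial if $k\gtrsim n$. Otherwise apply Lemma 5 with $f=f^\circ$ to a matrix that nearly attains the infimum in (3). Then apply Lemma 4. ∎

*Proof of Proposition 1.* Let $A\in\mathcal A_0$ minimize $b_{M_0}+D$. Let $f^\circ$ attain $b_{M_0}(A)$, and let $\tilde f$ be the fit from Step 1.

Consider the centered increment of $\sum_i|f_{0,i}+\xi_i-f_i|$ from $f^\circ$ to $f$, on the set $\|f-f^\circ\|^2+\|f-f^\circ\|_A^2\le r^2$. By symmetrization and contraction, the exponential moments of its supremum are bounded by those of $Cr\|H^{1/2}\epsilon\|$, for a Rademacher vector $\epsilon$. So w.h.p. it is $O(r\sqrt{D(A)+L})$ for all dyadic $1\le r\le n$. This range suffices, by comparison with $f=0$.

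The corruptions change the increments by at most $4M_0k$. Also $\mathbb E[|\xi_1-t|-|\xi_1|]\asymp t^2$ for $|t|\le2M_0$. Comparing the objective at $\tilde f$ and $f^\circ$ therefore gives

$$\|\tilde f-f_0\|^2+\|\tilde f\|_A^2\lesssim b_{M_0}(A)+D(A)+L+k .$$

Now apply Lemma 5 with $f=\tilde f$, and then Lemma 4. ∎

## D PROOF OF THEOREM 2

Let $\psi_i:=\psi(\xi_i)$, $g:=M\psi$, $e:=\xi-g$ and $\pi_i:=\omega s^2P_{ii}\lesssim h$. Let $S$ index the $m$ smallest values of $e_i^2+\pi_i$. Then

$$\sum_{i\in S}(e_i^2+\pi_i)=\max_x\Psi(x),\qquad\Psi(x):=\sum_i\min(e_i^2+\pi_i,x)-(n-m)x,$$

and Ψ is concave. Write $\rho_x(t):=\min(t^2,x)$ and $\psi_x(t):=t\,1(t^2\le x)$.

**Mean of Ψ.** Let $x$ be near $q^2$. Write $g_i=g_i'+M_{ii}\psi_i$. The variable $g_i'$ is independent of $\xi_i$, centered, and sub-Gaussian with variance proxy $O(h)$. A Taylor expansion in $g_i'$ gives

$$\mathbb E\rho_x(\xi_i-g_i')=\mathbb E\rho_x(\xi_i)+\kappa\,\mathbb Eg_i^2+O(h^{3/2}+h|x-q^2|).$$

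Furthermore,

$$\rho_x(e_i)-\rho_x(\xi_i-g_i')=-2M_{ii}\psi_i\int_0^1\psi_x(\xi_i-g_i'-\theta M_{ii}\psi_i)\,d\theta .$$

As in (5), the integrand differs from $\psi_i$ by $O(\sqrt h+|x-q^2|)$ in mean absolute value. So this difference has mean $-2\mu s^2M_{ii}$, with the same error as above. Finally $\min(e_i^2+\pi_i,x)=\pi_i+\rho_{x-\pi_i}(e_i)$, and the shift by $\pi_i$ adds $\mu\pi_i$ to the mean, again with that error. Hence

$$\mathbb E\Psi(x)=n\Theta(x)+\kappa\,\mathbb E\|g\|^2-2\mu s^2\operatorname{tr}M+\mu\omega s^2\operatorname{tr}P+O(nh^{3/2}+nh|x-q^2|+1),$$

where $\Theta(x):=\mathbb E\rho_x(\xi_1)-\nu x$. Since $\Theta'(x)=\mathbb P(\xi_1^2>x)-\nu$, we have $\mu s^2-\Theta(x)\asymp(x-q^2)^2$ near $q^2$.

**Variance of Ψ.** For all $t,t'$ we have $\rho_x(t+t')\le\rho_x(t)+2\psi_x(t)t'+t'^2$. Resampling $\xi_j$ moves $g$ by a bounded multiple of the $j$-th column of $M$. It therefore increases $\Psi(x)$ by at most $C(1+|(M\chi)_j|)$, where $\chi_i:=\psi_{x-\pi_i}(e_i)$. Since $\|M\chi\|^2\lesssim n$, the one-sided Efron–Stein inequality gives $\operatorname{Var}\Psi(x)\lesssim n$.

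**Maximum of Ψ.** Put $\mathcal E':=nh^{3/2}+n^{2/3}$ and $x_\pm:=q^2\pm K\sqrt{\mathcal E'/n}$, for a large constant $K$. These points are near $q^2$ when δ is small. By Chebyshev's inequality, with probability tending to one,

$$0<\Psi(q^2)-\Psi(x_\pm)\lesssim\mathcal E' .$$

Concavity then gives $\max\Psi\le\mathbb E\Psi(q^2)+C\mathcal E'$.

**The criterion.** The quadratic form $\|g\|_A^2=\psi^TM\psi-\kappa\|g\|^2$ has mean $\mu s^2\operatorname{tr}M-\kappa\mathbb E\|g\|^2$ and variance $O(n)$. By concavity of the log-determinant,

$$\log\det(I+A_S)\le\log\det(I+\mu A)+\sum_{i\in S}P_{ii}-\mu\operatorname{tr}P .$$

Let $Q_\xi:=\xi_S^T(I+A_S)^{-1}\xi_S\le\|e_S\|^2+\|g\|_A^2$. Adding the bounds and using (4),

$$Q_\xi+\omega s^2\log\det(I+A_S)\le ms^2+s^2\Gamma(A)+C\mathcal E' .$$

In particular $Q_\xi\lesssim n$. The triangle inequality gives $Q(S,A')^{1/2}\le Q_\xi^{1/2}+b(A')^{1/2}$. Passing from $A$ to $A'$ adds at most $\operatorname{tr}(A'-A)$ to the log-determinant. Since $m\log Q\le m\log(ms^2)+(Q-ms^2)/s^2$, we obtain for small δ

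$$J(S,A')\le m\log(ms^2)+\Gamma(A)+C\sqrt\delta\,nh\le m\log(ms^2)-anh/2 .$$

**The loss.** As $J\ge m\log Q$, it follows that $Q(\hat S,\hat A)\le ms^2-a_1nh$, with $a_1>0$ independent of δ. On the other hand, ρ is bounded and Lipschitz. With $t=\hat f-f_0$,

$$Q(\hat S,\hat A)\ge\sum_i\rho(\xi_i-t_i)-(n-m)q^2\ge Q_0-C\sqrt{nR(t)} .$$

Since $Q_0=ms^2+O_{\mathbb P}(\sqrt n)$ and $nh\ge n^{3/4}$, we conclude that $R(t)\gtrsim nh^2$. ∎

## E REMAINING PROOFS

**Proof of Theorem 3.** We have $\log(1+x)\ge x/(1+x/2)$. Together with (1), this proves the claims on $\omega^*$. For $\omega=1$ and $c>1/2$ it also gives $\varphi(x)\ge(c-\frac12)x^2/(1+x)^2$. For $\omega>\omega^*$ we have $\varphi(x)\ge(\omega-\omega^*)\log(1+x)$. In both cases $\Gamma(A)\gtrsim V$ for every $A$, and Theorem 1 gives (a).

For (b), choose $x$ with $\varphi(x)<0$. Let $A$ be $x/\mu$ times the projection onto $N=\lfloor n/(\log n)^{29}\rfloor$ cosine vectors. Then $h\asymp N/n$, $v\lesssim\sqrt{N/n}$, $V\asymp N$ and $\Gamma(A)=N\varphi(x)$. So $\{0,A\}$ is resolved, and Theorem 2 applies with $A'=A$. ∎

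**Proof of Corollary 1.** Let $A=\eta K_l$ with $l\le1$ and $N_l:=nl^d\ge1$. Put $\lambda:=\eta N_l$ and $\theta:=\min(\lambda,1)$. In each row of $K_l$, the entries and their squares both have sums of order $N_l$. Hence

$$\|A\|\lesssim\lambda,\qquad\operatorname{tr}A^2\asymp n\lambda^2/N_l,\qquad V\ge\frac{\operatorname{tr}A^2}{(1+\|A\|)^2}\gtrsim n\theta^2/N_l. \tag{11}$$

(a) A polynomial grid in $(\eta,l)$ provides the net, so we take $L=C\log n$. We claim that $H_{ii}\lesssim\theta L^{2d}/N_l$. For $\lambda\le1$ this follows from $H_{ii}\le\eta$. For $\lambda>1$ we use

$$H_{ii}=\sup\{w_i^2:\|w\|^2+\|w\|_A^2\le1\}.$$

By the power series of the kernel, such a $w$ is the restriction of

$$e^{-\|z\|^2/2}\sum_\alpha c_\alpha z^\alpha/\sqrt{\alpha!},\qquad z=(x-x_i)/l,\qquad\sum_\alpha c_\alpha^2\le\eta\le n .$$

Take a cube of side $l/3$ inside the grid, with a corner at $x_i$. On it, the series is within $1/n$ of a polynomial of degree $O(L)$. The squares of this polynomial sum to $O(1)$ over the grid points of the cube.

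By Markov's inequality for derivatives, a univariate polynomial of degree $O(L)$ keeps half of its maximal modulus on a subinterval of relative length $\gtrsim L^{-2}$. That subinterval contains $\gtrsim N_l^{1/d}/L^2$ grid points. Applying this in each coordinate gives $w_i^2\lesssim L^{2d}/N_l$, which proves the claim.

It follows that $(H^2)_{ii}\le\|H\|H_{ii}\lesssim\theta^2L^{2d}/N_l$. With (11),

$$v\lesssim L^dN_l^{-1/2},\qquad nhv\lesssim L^{3d}N_l^{-1/2}(V+1).$$

So $\mathcal A_{\rm SE}$ is resolved, and Theorem 3(a) applies.

For $f_0\in C^\beta$ and small $l$, Lemma 4.3 of van der Vaart and van Zanten [2009] gives a function within $Cl^\beta$ of $f_0$ in sup-norm, whose squared RKHS norm is $O(l^{-d})$. Thus $b(K_l)\lesssim nl^{2\beta}+l^{-d}$. Also $D(K_l)\lesssim L\operatorname{tr}H\lesssim L^{2d+1}l^{-d}$. Take $l=n^{-1/(2\beta+d)}$.

(b), (c) Fix λ to be a small constant. Then $h\asymp1/N_l$. By (1) and (11), $\Gamma(A)\le-anh$, with $a>0$ independent of $l$. Apply Theorem 2 with $A'=A$ and $b(A)\le\|f_0\|^2$. For (b) take $N_l=(\log n)^{6d+29}$, and for (c) take $N_l$ to be a large constant.

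For sums of two kernels take $A'=A+n^{-1/2}K_1$. Then $\operatorname{tr}(A'-A)=\sqrt n$. Also $b(A')=o(n)$, because the RKHS of this kernel is dense in $C[0,1]^d$. ∎

**Proof of Corollary 2.** For $1\le N\le n$ we have

$$V\asymp D\asymp nh\asymp N,\qquad v\lesssim\sqrt{N/n},\qquad b(A_N)\lesssim nN^{-2\beta}.$$

So the restricted family is resolved with $L\asymp\log n$. With $I_\gamma:=\pi/\sin(\pi/\gamma)$,

$$\int_0^\infty\log(1+t^{-\gamma})\,dt=I_\gamma,\qquad\int_0^\infty\frac{dt}{t^\gamma+c}=\frac{c^{1/\gamma-1}}{\gamma}I_\gamma .$$

Comparing the two monotone sums in Γ with these integrals gives

$$\Gamma(A_N)=\mu^{1/\gamma}I_\gamma N\Big(1-\frac{c^{1/\gamma-1}}{\gamma}\Big)+O\big(1+\log N+N(N/n)^{\gamma-1}\big).$$

The bracket has the sign of $c-c_\gamma$. If it is positive, (2) holds, and we take $N=n^{1/(2\beta+1)}$ in (3). If it is negative, apply Theorem 2 with $N=n/(\log n)^{29}$, or with $N$ a small multiple of $n$. In both cases $b(A_N)=o(nh^2)$. ∎

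**Verification of Assumption 1.** For an even, strictly unimodal density, $c>0$ is immediate. Moreover, for $t>0$,

$$\Lambda'(t)=2\int_0^qx\,[p(t-x)-p(t+x)]\,dx>0 .$$

For the mixture in Section 6, write

$$\Lambda(t)=\mu(q^2-s^2)-\mathbb E\big(q^2-(\xi_1-t)^2\big)_+ ,$$

and note that $s^2\le q^2/3$. For $|t|\le z_0-q$ the outliers do not contribute, so the unimodal argument applies. For larger $|t|$, the expectation is at most $\varepsilon q^2+o(1)$ as $z_0\to\infty$. This is less than $2\mu q^2/3$.

**The bound $\omega^*(c)<2$ for $c\ge0.14$.** Put $t^3=1+x$ and use $\log(1+x)\ge6(t-1)/(t+1)$. Since $2t^2\le0.5t^3+4.75$ and $2t\le0.17t^3+2.65$,

$$\frac{x}{(1+cx)\log(1+x)}\le\frac{t^3+2t^2+2t+1}{0.84t^3+5.16}\le\frac{1.67t^3+8.4}{0.84t^3+5.16}\le1.99 .\qquad∎$$
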